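# Regret Rates for Multi-Asset Market Making Against Convex Spreads

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Kale showed that a market maker in one asset can guarantee $O(\sqrt T)$ regret to the best spread-based strategy. We ask how far this extends to $d$ assets, where a spread becomes a convex window in price space. We assume bounded windows, real-valued prices with bounded moves, and settlement of each round's trades at that round's price. The minimax regret is then $\Theta(\sqrt T)$ for two assets, between $\Omega(\sqrt{T\log T})$ and $O(\sqrt T\log^{3/2}T)$ for three, and $\Theta(T^{(d-2)/(d-1)})$ for every fixed $d\ge4$. If the benchmark's orders are instead filled at their limit prices, the upper bounds persist and we prove a lower bound of $\Omega(T^{1-2/d})$, which excludes the $\sqrt T$ rate from five assets on.

## 1 Introduction

How hard is it to learn a good spread when one must quote several assets at once?

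For one asset, Abernethy and Kale [1] gave a guarantee that needs no stochastic assumptions. A *spread-based strategy* keeps an interval of prices inside which it does not trade. When the price leaves the interval, the strategy trades against the move and the interval is dragged along. Their meta-algorithm earns within $O(\sqrt{T\log N})$ of the best of $N$ interval widths.

With $d$ assets, a bid and an ask on a portfolio confine the price vector to a slab. A market maker who quotes many portfolios is idle on an intersection of slabs, that is, on a convex set. The shape of this set matters: we give an example in which one convex window beats every choice of separate per-asset spreads by $\Omega(T)$. We therefore study the minimax regret $R_d(T)$ to the best convex window in hindsight.

**Theorem 1** *Suppose that windows and price moves lie in the unit ball of $\mathbb R^d$, and that trades settle at the current price (see Section 2). For fixed $d$ and $T\to\infty$,*

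$$R_2(T)=\Theta(\sqrt T),\qquad \Omega(\sqrt{T\log T})\le R_3(T)\le O(\sqrt T\log^{3/2}T),$$

$$R_d(T)=\Theta\big(T^{(d-2)/(d-1)}\big)\quad\text{for } d\ge4 .$$

In this model the $\sqrt T$ rate thus extends to the whole infinite-dimensional class of planar windows, and to no higher dimension. Theorem 3 shows that, from five assets on, the rate also fails under the limit-price fills used in [1].

The analysis in [1] rests on the fact that intervals of different widths stay nested, so that similar strategies always hold similar inventories. This already fails in the plane. Take two segments through the origin that meet at a tiny angle, and let the price drift perpendicularly to the first. The price stays at the same point of the first window but slides to an endpoint of the second.

We replace nesting with two structural facts. First, two similar windows can widen an already large inventory gap only along nearly flat parts of their boundaries. These parts are controlled by the values of the distance function on a set of dimension $d-2$, so they are cheap to describe. Second, a summation by parts lets the learner pay for an inventory gap only when the gap changes.

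**Related Work** The closest work is [1], which builds on Chakraborty and Kearns [2]. Xue, Du and Xu [3] study online market making with inventory constraints. Another line of work [4, 5] learns bid and ask prices against traders with private valuations, where the main difficulty is limited feedback. Multi-asset market making has been studied through stochastic control [6]. We know of no earlier regret rates for convex windows in the framework of [1].

The motion of a window is a discrete form of Moreau's sweeping process [7], known in hysteresis theory through the play and stop operators [8]. The energy identity (3) below is classical there. Lemma 1 is a quantitative relative of the fact that few directions expose a segment of a convex body [9, 10]. Our algorithm uses chaining for individual sequences [11, 12, 13], the Prod update [14], and Bronshtein's entropy bounds [15]. The lower bound for three assets adapts the stopped multiscale construction of Ajtai, Komlós and Tusnády [16].

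## 2 The Multi-Asset Market

Prices $p_0,\dots,p_T\in\mathbb R^d$ are revealed one at a time. We write $r_t=p_t-p_{t-1}$ and assume $|r_t|\le1$ in Euclidean norm. A trader starts with no cash and inventory $H_0=0$, and holds $H_t\in\mathbb R^d$ after round $t$. Trades in round $t$ settle at $p_t$, so the final value of cash and inventory is $\sum_{t=1}^T H_{t-1}\cdot r_t$.

It is convenient to write $H_t=f_t-(p_t-p_0)$. We call $f$ an *offset*; each $f_t$ may be any function of $p_0,\dots,p_t$. Up to a term common to all traders, the final value is

$$G(f)=\sum_{t=1}^T f_{t-1}\cdot r_t .$$

**Assumptions.**

**(1)** As in [1], prices are exogenous, shares are divisible, and there are no fees or borrowing costs.

**(2)** The learner knows $T$ and may place a market order at $p_t$ after seeing it.

**(3)** Prices are real vectors, with no fixed tick.

**(4)** All orders in a round settle at one price vector, as in a batch auction. In [1], limit orders settle at their limit prices. The two rules agree there when the price moves one tick at a time. Section 5.2 treats limit-price fills.

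Throughout, $d\ge2$, and $c,C$ denote positive constants that depend only on $d$. We write $\mathbb B$ for the unit ball and $\Pi_K$ for Euclidean projection onto $K$. A *normal* to $K$ at $x\in K$ is a unit vector $u$ with $u\cdot(y-x)\le0$ for all $y\in K$.

## 3 Convex Spread-based Strategies

### 3.1 The strategies.

A *window* is a compact convex set $K$ with $0\in K\subseteq\mathbb B$.

---
**Algorithm 1** Strategy $S(K)$

1. Set $a_0=p_0$.
2. In round $t$, let $a_t$ be the point nearest to $a_{t-1}$ such that $p_t\in a_t+K$.
3. Sell the bundle $k_t=a_t-a_{t-1}$.
---

For one asset and $K=[0,b]$, these are the windows and inventories of the strategy $S(b)$ of [1]. The inventory of $S(K)$ is $p_0-a_t$, so its offset is $x^K_t=p_t-a_t$. This satisfies

$$x_0^K=0,\qquad x^K_t=\Pi_K(x^K_{t-1}+r_t),\qquad k_t=x^K_{t-1}+r_t-x^K_t .$$

The vector $k_t$ is either zero or a positive multiple of a normal at $x_t^K$, and $|k_t|\le|r_t|$. The minimax regret is

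$$R_d(T)=\inf_f\ \sup_{r_1,\dots,r_T}\ \Big[\sup_K G(x^K)-G(f)\Big].$$

**Example.** Separate per-asset spreads correspond to axis-parallel boxes. Let $d=2$, let $T$ be a multiple of 4, and take
$$r_t=\tfrac{(-1)^t}{2}(1,1)\pm\tfrac1{20}(1,-1),$$
with the plus sign in the first half of the rounds and the minus sign in the second. The segment with endpoints $\pm\frac12(1,-1)$ has $G=T/20-O(1)$.

For a box, consider a coordinate of width $b\le2$. Since $\sum r_t=0$, we may measure its offset from the midpoint. Every down move after the first lowers this offset by at least $\min\{b,0.45\}$. That move and the next therefore gain at most $b/20-\frac12\min\{b,0.45\}\le0$. So every box has $G\le O(1)$.

### 3.2 Structural properties of convex windows.

For $0<\delta\le2$, let $\Sigma_\delta$ be the set of points of $[-3\sqrt d,3\sqrt d]^d$ that have one coordinate equal to $\pm1$ and another coordinate in $\frac{\delta}{8\sqrt d}\mathbb Z$. It is a union of at most $C/\delta$ cubes of dimension $d-2$.

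**Lemma 1** *Let $K,L$ be windows with $|\mathrm{dist}(q,K)-\mathrm{dist}(q,L)|\le\epsilon$ for all $q\in\Sigma_\delta$. If $u$ is a normal to $K$ at $x$, and $y\in L$ satisfies $|y-x|\ge\delta$, then $u\cdot(y-x)\le2\epsilon$.*

PROOF: Assume $\eta:=u\cdot(y-x)>0$. The functions
$$f(q)=\mathrm{dist}(q,K)-u\cdot(q-x),\qquad g(q)=\mathrm{dist}(q,L)-u\cdot(q-x)$$
are convex and 2-Lipschitz, and they differ by at most $\epsilon$ on $\Sigma_\delta$. We have $f\ge0$ everywhere. For $s\ge0$ we have $f(x+su)=0$ and $g(y+su)\le-\eta$.

Choose $j$ with $|u_j|\ge1/\sqrt d$. The rays $x+su$ and $y+su$ meet the hyperplane on which coordinate $j$ equals $\mathrm{sign}(u_j)$. Call the intersection points $q_0$ and $q_1$; both have norm at most $3\sqrt d$. Put $q_\theta=(1-\theta)q_0+\theta q_1$.

*Case 1: $|q_1-q_0|\ge\delta/2$.* Some coordinate other than $j$ changes by at least four grid spacings along this segment. Hence $q_\alpha,q_\beta\in\Sigma_\delta$ for some $\alpha\in[0,\frac14]$ and $\beta\in[\frac34,1]$. Write $q_\beta=(1-\lambda)q_\alpha+\lambda q_1$, where $\lambda\ge2/3$. The function $\theta\mapsto f(q_\theta)$ is convex, nonnegative and zero at $0$, so it is nondecreasing on $[0,1]$. Therefore
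$$f(q_\alpha)-\epsilon\le g(q_\beta)\le(1-\lambda)(f(q_\alpha)+\epsilon)-\lambda\eta .$$
This gives $\lambda\eta\le(2-\lambda)\epsilon$, so $\eta\le2\epsilon$.

*Case 2: $|q_1-q_0|<\delta/2$.* The component of $y-x$ orthogonal to $u$ is then shorter than $\delta/2$, so $\eta\ge\delta/2$. Some $q\in\Sigma_\delta$ lies within $\delta/8$ of $q_1$. Hence $-\epsilon\le g(q)\le-\eta+\delta/4\le-\eta/2$. $\square$

**Definition 1** *Two windows are $(h,\rho)$-close if, whenever $u$ is a normal to either of them at $x$ and $y$ belongs to the other,*
$$u\cdot(y-x)\le\frac{h^4}{h^2+\min\{|y-x|,2\rho\}^2}.$$

Taking $x$ to be the projection of $y$ shows that close windows are within Hausdorff distance $h^2$.

We use two bounds of Bronshtein [15] on logarithms of covering numbers at radius $\epsilon$. For the compact convex subsets of $\mathbb B$ in Hausdorff distance, the bound is $C\epsilon^{-(d-1)/2}$. For uniformly bounded, uniformly Lipschitz convex functions on a fixed cube of dimension $m\ge1$, in the supremum norm, it is $O(\epsilon^{-m/2})$.

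**Lemma 2** *Let $0<h<2$ and $\rho\ge h$. The windows can be partitioned into at most $e^{CE}$ cells of pairwise $(h,\rho)$-close windows, where*
$$E=\begin{cases}h^{-3/2}&d=2,\\ h^{-2}\log(2\rho/h)&d=3,\\ h^{-(d-1)}(\rho/h)^{d-3}&d\ge4.\end{cases}$$

PROOF: We impose two conditions on each pair of windows in a cell.

- Their Hausdorff distance is at most $h^2/2$.
- For each $\delta\in\{h,2h,4h,\dots\}$ with $\delta\le\min\{2\rho,2\}$, their distance functions differ by at most $h^4/(10\delta^2)$ on $\Sigma_\delta$.

Let $s=\min\{|y-x|,2\rho\}$. If $s\le h$, the first condition gives the inequality in Definition 1. Otherwise $\delta\le s<2\delta$ for one of the listed $\delta$, and Lemma 1 gives $u\cdot(y-x)\le h^4/(5\delta^2)\le h^4/(h^2+s^2)$.

The first condition contributes $Ch^{-(d-1)}$ to the logarithm of the number of cells. For $d\ge3$, scale $\delta$ contributes
$$C\delta^{-1}(h^4/\delta^2)^{-(d-2)/2}=Ch^{-(d-1)}(\delta/h)^{d-3}.$$
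For $d=2$ the set $\Sigma_\delta$ is finite, and scale $\delta$ contributes $C\delta^{-1}\log(8/h)$. Summing over $\delta$ gives the claim. $\square$

The next lemma compares two strategies over one round. The difference of their gains is a telescoping term plus a remainder $\nu$, and a potential function pays for the remainder.

**Lemma 3** *Let $K,L$ be $(h,\rho)$-close, and let $x'\in K$, $y'\in L$ and $|r|\le1$. Put $x=\Pi_K(x'+r)$, $y=\Pi_L(y'+r)$, $z'=x'-y'$ and $z=x-y$. Define*
$$\nu=z'\cdot r-(z\cdot x-z'\cdot x'),\qquad \Phi(z)=(h^2+|z|^2)^2 .$$
*Then $|z|^2\le|z'|^2+4h^2$. If $|z|\le2\rho$, then also*
$$\Phi(z)+\tfrac1{256}\big(|z||\nu|+\nu^2\big)^2\le\Phi(z')+48h^4.\tag{1}$$

PROOF: Let $k=x'+r-x$ and $l=y'+r-y$, and set $\alpha=z\cdot k$ and $\beta=-z\cdot l$. Since $|k|,|l|\le1$, closeness gives
$$\alpha,\beta\ge-\frac{h^4}{h^2+\min\{|z|,2\rho\}^2}\ge-h^2.\tag{2}$$
From $z'=z+k-l$ we get
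$$D:=|z'|^2-|z|^2=2\alpha+2\beta+|k-l|^2,\tag{3}$$
which proves the first claim.

Now let $|z|\le2\rho$. Put $w=h^2+|z|^2$ and $\mu=2|\alpha|+|k-l|^2$. By (2) and (3), $D\ge\mu-6h^4/w$. In particular $0\le\mu\le D+6h^2$, so $D^2\ge\mu^2/2-36h^4$. Thus
$$\Phi(z')-\Phi(z)=2wD+D^2\ge2w\mu+\mu^2/2-48h^4 .$$
Next, $\nu=z'\cdot(x+k)-z\cdot x=\alpha+(k-l)\cdot(x'+r)$, so $|\nu|\le|\alpha|+2|k-l|$. Since $|\alpha|\le2$, this gives $\nu^2\le8\mu$. Hence
$$(|z||\nu|+\nu^2)^2\le16w\mu+128\mu^2\le256(2w\mu+\mu^2/2).\qquad\square$$

## 4 A chaining meta-algorithm

Let $h_0=T^{-1/\max\{2,d-1\}}$ and
$$h_i=2^ih_0,\qquad \ell_i=8^i,\qquad \rho_i=8h_i\ell_i^{1/4}.$$
Let $I=O(\log T)$ be the first index with $h_I\ge2$. For $0\le i\le I$, put
$$N_i=\begin{cases}h_i^{-3/2}+8^{-i}T&d=2,\\ (i+1)4^{-i}T&d=3,\\ 2^{-9i/4}T&d\ge4.\end{cases}$$
Direct substitution gives
$$T/\ell_i\le N_i,\qquad N_{i-1}\le8N_i,\qquad \sum_{j=i}^IN_j\le CN_i,\qquad N_i\sqrt{\ell_i}\le CT.\tag{4}$$

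For $i<I$, Lemma 2 with parameters $(h_i,\rho_i)$ has $E\le CN_i$. For $d\ge4$ this holds because $E=C\,2^{-i(d+5)/4}T$. At level $I$, any two windows are close, because $h_I^4/(h_I^2+4)\ge2$.

Taking common refinements, we obtain partitions $\mathcal P_0,\dots,\mathcal P_I$, each refining the next, such that $\mathcal P_i$ has at most $e^{CN_i}$ cells of pairwise $(h_i,\rho_i)$-close windows. Fix a representative in every cell. The partition $\mathcal P_I$ has a single cell, which we represent by $\{0\}$.

### 4.1 Approximating every strategy.

Close windows can still drift apart, so we allow periodic corrections. Fix a finite $\frac14$-net of $\mathbb B$. A *shadow of level $i$* is an offset $y$ specified by a representative $L$ of $\mathcal P_i$ and by net points $v_1,\dots,v_{\lfloor T/\ell_i\rfloor}$. It starts at $y_0=0$ and follows $y_t=\Pi_L(y_{t-1}+r_t)$. When $t=m\ell_i$, it then makes the correction
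$$y_t\leftarrow\Pi_L(y_t+\rho_iv_m).$$
The set $\mathcal F_i$ of level-$i$ shadows is fixed in advance, and $\log|\mathcal F_i|\le CN_i$. Every shadow of level $I$ is identically zero.

**Lemma 4** *For every window $K$ and price sequence there are $y^i\in\mathcal F_i$, $0\le i\le I$, with the following properties.*

*(a) $|x^K_t-y^i_t|\le\rho_i$ for all $t$.*

*(b) For $i\ge1$, put $z_t=y^{i-1}_t-y^i_t$, $b_t=z_t\cdot y^{i-1}_t$ and $g_t=z_{t-1}\cdot r_t$. Then*
$$\sum_{t=1}^T(g_t^2+2b_{t-1}g_t)\le Ch_i^2T.$$

PROOF: At each level, use the representative of the cell containing $K$. We write $h,\ell,\rho$ for $h_i,\ell_i,\rho_i$.

(a) The case $i=I$ is trivial, so assume $h<2$. Suppose a block of $\ell$ rounds starts with error at most $\rho/2$. While the error is at most $\rho$, the first part of Lemma 3 bounds the next error by $2\rho$, so (1) applies. By induction, throughout the block the fourth power of the error is at most
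$$(h^2+\rho^2/4)^2+48h^4\ell\le\rho^4\big[(17/64)^2+48/4096\big]<\rho^4 .$$
At the end of the block, choose $v_m$ with $|y_t+\rho v_m-x_t^K|\le\rho/4$. After projection the error is at most
$$\rho/4+\mathrm{dist}(x_t^K,L)\le\rho/4+h^2\le\rho/2,$$
as needed for the next block.

(b) By (a), $|z_t|\le2\rho$. The two representatives lie in one cell of $\mathcal P_i$, so they are $(h,\rho)$-close. Put $\nu_t=g_t-(b_t-b_{t-1})$ and $s_t=|z_t||\nu_t|+\nu_t^2$.

Inequality (1) applies in every round without a correction. There are at most $8T/\ell$ other rounds. In each of them $|\nu_t|\le6\rho$, so $\Phi(z_t)+s_t^2\le C\rho^4\le Ch^4\ell$. Summing over all rounds gives
$$\Phi(z_T)+\sum_ts_t^2\le Ch^4T.$$
Hence $b_T^2\le|z_T|^2\le Ch^2\sqrt T$, and $\sum_ts_t\le Ch^2T$ by Cauchy–Schwarz. Finally, square the identity $b_{t-1}+g_t=b_t+\nu_t$ and sum over $t$:
$$\sum_t(g_t^2+2b_{t-1}g_t)=b_T^2+\sum_t(2b_t\nu_t+\nu_t^2)\le b_T^2+2\sum_ts_t.\qquad\square$$

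### 4.2 Combining the shadows.

A second-order experts algorithm pays for $\sum g_t^2$, which Lemma 4 does not bound. But the accompanying term $\sum b_{t-1}g_t$ is the gain of the offset $b_tz_t$, which the learner can trade. We build this trade into the experts.

---
**Algorithm 2** Chaining meta-algorithm

1. For $i=1,\dots,I$, set $\eta_i=\min\{1/(16\rho_i),\sqrt{N_i/(h_i^2T)}\}$.
2. For each $(x,y)\in\mathcal F_{i-1}\times\mathcal F_i$, create a level-$i$ expert of weight 1. With $z_t=x_t-y_t$, its offset is $f_t=(1-8\eta_i\,z_t\cdot x_t)z_t$ if $|z_t|\le2\rho_i$, and $f_t=0$ otherwise.
3. In round $t$, multiply the weight of each level-$i$ expert by $1+\eta_if_{t-1}\cdot r_t$. Let $F_t^i$ be the weighted average of their offsets $f_t$.
4. Place a market order that brings the learner's offset to $F_t=\sum_iF^i_t$.
---

**Theorem 2** *Algorithm 2 has regret $O(\sqrt T)$ for $d=2$, $O(\sqrt T\log^{3/2}T)$ for $d=3$, and $O(T^{(d-2)/(d-1)})$ for $d\ge4$.*

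PROOF: Fix a level $i$ and write $\eta=\eta_i$. Every expert satisfies $|f_t|\le2|z_t|$ and $\eta|f_t|\le1/4$. The logarithm of the total weight grows by at most $\eta G(F^i)$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/4$, every expert $f$ satisfies
$$G(F^i)\ge G(f)-\eta\sum_t(f_{t-1}\cdot r_t)^2-CN_i/\eta .$$

Apply this to the pair $(y^{i-1},y^i)$ of Lemma 4. For that pair,
$$G(f)=\sum_t g_t-8\eta\sum_t b_{t-1}g_t,\qquad (f_{t-1}\cdot r_t)^2\le4g_t^2.$$
Therefore
$$G(y^{i-1}-y^i)-G(F^i)\le4\eta\sum_t(g_t^2+2b_{t-1}g_t)+\frac{CN_i}\eta\le C\big(h_i\sqrt{TN_i}+\rho_iN_i\big).$$
By (4), $\rho_iN_i\le Ch_i\sqrt{TN_i}$. Since $y^I=0$ and $G(x^K-y^0)\le\rho_0T$, summing over levels gives
$$G(x^K)-G(F)\le8h_0T+C\sum_{i=1}^Ih_i\sqrt{TN_i}.$$
The $i$th summand is at most $\sqrt T(h_i^{1/4}+2^{-i/2})$ for $d=2$. It equals $\sqrt{(i+1)T}$ for $d=3$, and $2^{-i/8}h_0T$ for $d\ge4$. The three bounds follow. $\square$

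## 5 Lower bounds

Suppose $(r_t)$ is a martingale difference sequence with finitely many outcomes. Then every learner has $\mathbb E\,G(f)=0$, and so
$$R_d(T)\ge\mathbb E\sup_KG(x^K).\tag{5}$$

Scaling windows and moves by $\lambda$ scales gains by $\lambda^2$. Translating all windows and the initial offset by one vector leaves the right side of (5) unchanged. At the cost of a constant factor, we may therefore use bounded moves and any uniformly bounded family of convex sets with a common starting point. We write $e_1,\dots,e_d$ for the standard basis.

### 5.1 Settlement at the current price.

Call a smooth function $\phi$ on $\mathbb R^{d-1}$ *admissible* if it is supported in $[0,1]^{d-1}$ and $\|\nabla^2\phi\|\le1$ everywhere, in Frobenius norm. Let $\zeta_1,\zeta_2,\dots$ be independent, taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

**Lemma 5** *For any $n\le T/2$ and any $w_1,\dots,w_n\in[0,1]^{d-1}$,*
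$$R_d(T)\ge c\,\mathbb E\sup_{\phi\ \mathrm{admissible}}\ \sum_{i=1}^n\zeta_i\,\partial_1\phi(w_i).\tag{6}$$

PROOF: After rescaling by constants, we may assume that the points and supports lie in $W=[0,c_0]^{d-1}$ and that $\|\nabla^2\phi\|\le c_0$. Here $c_0$ is a small constant.

*The windows.* Let $\psi(w)=|w|^2/4-1/2+\phi(w)$, let $\psi^*$ be its convex conjugate, and put
$$\gamma(y)=\sqrt{2\psi^*(y)-|y|^2}.$$
For $\phi=0$ we get $\psi^*(y)=|y|^2+1/2$ and $\gamma(y)=\gamma_0(y):=\sqrt{1+|y|^2}$.

In general, $\nabla\psi$ is a diffeomorphism equal to $w/2$ outside $W$, and $\nabla^2\psi^*=2\,\mathrm{Id}+O(c_0)$. So $\gamma=\gamma_0$ outside $W/2$, and $\gamma$ is within $O(c_0)$ of $\gamma_0$ in $C^2$ norm on $W/2$. Since $\gamma_0$ is strongly convex on the unit ball, $\gamma$ is positive and convex for small $c_0$. Define
$$Q=\{x:\|x-2e_d\|_1\le3/2\},\qquad K_\phi=Q\cap\{(y,s):s\ge\gamma(y)\}.$$
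These sets have two properties.

(i) *For $w\in W$, the first $d-1$ coordinates of $\Pi_{K_\phi}(w,0)$ are $w/2+\nabla\phi(w)$.* Indeed, projection onto the epigraph minimizes
$$|y-w|^2+\gamma(y)^2=|w|^2-2w\cdot y+2\psi^*(y),$$
which gives $y=\nabla\psi(w)$. The resulting point is within $O(c_0)$ of $e_d$, so it lies in $Q$.

(ii) *Let $v_\pm=2e_d\pm\frac32e_1$. Then $\Pi_{K_\phi}(x\pm5e_1)=v_\pm$ for every $x\in Q$.* The vertices $v_\pm$ of $Q$ lie in $K_\phi$ because $\sqrt{13}/2<2$. The vector $x+5e_1-v_+$ has first coordinate at least 2, and its other coordinates are at most $3/2$ in absolute value. It therefore lies in the normal cone of $Q$ at $v_+$. The other sign is symmetric.

*The prices.* Start at $v_+$ and play $n$ epochs of two rounds, after which the price stays constant. By (ii), epoch $i$ will begin at a vertex $v$ that is the same for every $\phi$. Its first move is $\pm((w_i,0)-v)$, with a fair sign. Set $s_i=1$ if this sign is positive and $s_i=0$ otherwise. Its second move is $5\xi_ie_1$, with an independent fair sign $\xi_i$. Put $\zeta_i=s_i\xi_i$, and let $\phi$ be any function of $(\zeta_1,\dots,\zeta_n)$.

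The gain in the first round of an epoch does not depend on $\phi$ and has mean zero. Given $s_i=0$, the sign $\xi_i$ is independent of $\phi$ and of the current offset, so the second round has mean zero as well. Given $s_i=1$, property (i) shows that the second round gains $5\xi_i(w_{i,1}/2+\partial_1\phi(w_i))$. Thus
$$\mathbb E\,G(x^{K_\phi})=5\,\mathbb E\sum_i\zeta_i\,\partial_1\phi(w_i),$$
and (5) gives (6). $\square$

The next lemma is proved in the Appendix.

**Lemma 6** *Let $d=3$ and $n=4^J$ with $J\ge1$. Let the $w_i$ be the centers of the dyadic squares of side $2^{-J}$ in $[0,1]^2$. Then the expectation in (6) is at least $c\sqrt{nJ}$.*

PROOF OF THEOREM 1: The upper bounds are Theorem 2. For the lower bounds, apply Lemma 5 with $n=\Theta(T)$. Fix an admissible $\phi_0$ with $\partial_1\phi_0>0$ at the center of the cube.

For $d=2$, put every $w_i$ at the center and choose $\phi=\pm\phi_0$. This gives $c\,\mathbb E|\sum_i\zeta_i|\ge c\sqrt n$.

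For $d=3$, use Lemma 6.

For $d\ge4$, take $n=m^{d-1}$. Divide the cube into $n$ subcubes of side $1/m$, with lower corners $o_i$ and centers $w_i$. The function
$$\phi(w)=\sum_i\zeta_i\,m^{-2}\phi_0\big(m(w-o_i)\big)$$
is admissible. It gives expectation at least $cn/m=cn^{(d-2)/(d-1)}$. $\square$

### 5.2 Settlement at limit prices.

In [1], a strategy trades at every price between the edge of its window and $p_t$. With real-valued prices, the corresponding rule sells the bundle $k_t$ at the average price $p_t-k_t/2$. This lowers the value of $S(K)$ by $\frac12\sum_t|k_t|^2$. Let $R_d^{\mathrm{lim}}(T)$ be the minimax regret under this rule, with market orders still executed at $p_t$. Clearly $R_d^{\mathrm{lim}}(T)\le R_d(T)$.

**Theorem 3** *For fixed $d\ge3$, $R_d^{\mathrm{lim}}(T)=\Omega(T^{1-2/d})$. In particular, $O(\sqrt T)$ regret is impossible for $d\ge5$.*

The proof, given in the Appendix, uses a martingale whose large moves all land inside the window or just beyond it.

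Two gaps remain: a factor of $\log T$ for $R_3$, and the interval between the exponents $1-2/d$ and $1-1/(d-1)$ for limit-price fills. Also, Algorithm 2 keeps exponentially many experts, and we make no claim of computational efficiency.

## A Deferred proofs

### A.1 Proof of Lemma 6.

Fix a smooth $\chi\ge0$ that is compactly supported in $(0,1)$, symmetric about $\frac12$ and nondecreasing on $[0,\frac12]$, with $\chi,\chi'>0$ on $[\frac18,\frac38]$. For a dyadic square $Q$ of level $j$ (side $2^{-j}$, $0\le j<J$) with lower corner $o$, put
$$\phi_Q(w)=4^{-j}\chi\big(2^j(w-o)_1\big)\,\chi\big(2^j(w-o)_2\big).$$
The average of $\partial_1\phi_Q$ over the sample points in the left half of $Q$ is some $\mu_j\ge c2^{-j}$. Its average over the right half is $-\mu_j$.

Let $D_Q$ be the sum of the $\zeta_i$ in the left half of $Q$ minus their sum in the right half, and let $\sigma_Q=\mathrm{sign}(D_Q)$, with $\mathrm{sign}(0)=0$. Let $\mathcal G_j$ be the $\sigma$-field generated by the sums of the $\zeta_i$ over the squares of level $j$. For $Q$ of level $j$, the variable $\sigma_Q$ is $\mathcal G_{j+1}$-measurable. Swapping the two halves of $Q$ shows that $\mathbb E[\sigma_Q\mid\mathcal G_j]=0$. Hence, for each $w$,
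$$M_j(w)=\sum_{Q:\ \mathrm{level}(Q)<j}\sigma_Q\nabla^2\phi_Q(w)$$
is a martingale with increments bounded by $C$. On a square of level $j$, the function $M_j$ oscillates by at most $C\sum_{i<j}2^{i-j}\le C$.

Let $A$ be a large constant. Call a square $Q$ of level $j<J$ *alive* if, for every $i\le j$, we have $\|M_i\|\le A\sqrt J$ throughout the level-$i$ square containing $Q$. This event is $\mathcal G_j$-measurable. By the oscillation bound and Doob's inequality at one point of $Q$, it fails with probability at most $C/(A-C)^2$. Set
$$\phi=\sum_{Q\text{ alive}}\sigma_Q\phi_Q .$$
Ancestors of alive squares are alive. If the deepest alive square containing a point $w$ off the grid lines has level $j$, then $\nabla^2\phi(w)=M_{j+1}(w)$. So $\|\nabla^2\phi\|\le A\sqrt J+C$ everywhere, by continuity.

Fix $Q$ of level $j$. Given $\mathcal G_j$ and $D_Q$, the $\zeta_i$ are exchangeable within each half of $Q$. Therefore
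$$\mathbb E\Big[\mathbf 1_{Q\text{ alive}}\,\sigma_Q\sum_i\zeta_i\,\partial_1\phi_Q(w_i)\Big]=\mu_j\,\mathbb E\big[\mathbf 1_{Q\text{ alive}}|D_Q|\big].$$
We have $\mathbb E D_Q^2=4^{J-j}/2$, and comparison with the fourth moment gives $\mathbb E|D_Q|\ge c2^{J-j}$. For large $A$, Cauchy–Schwarz shows that restricting to the event that $Q$ is alive loses at most half of this. So each square of level $j$ contributes at least $c2^J4^{-j}$.

Summing over squares and levels gives $\mathbb E\sum_i\zeta_i\partial_1\phi(w_i)\ge cJ\sqrt n$. Dividing $\phi$ by $A\sqrt J+C$ makes it admissible and proves the lemma. $\square$

### A.2 Proof of Theorem 3.

Inequality (5) and the remarks after it hold for $R_d^{\mathrm{lim}}$ once $\frac12\sum|k_t|^2$ is subtracted from $G(x^K)$. Take $T$ large and set
$$\delta=T^{-1/d},\qquad\theta=1/72,\qquad\kappa=c_1\delta,\qquad n=\lfloor\theta\kappa T/320\rfloor,$$
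where $c_1$ is a small constant. Since $n\le c_1\delta^{-(d-1)}$, there are $\delta$-separated unit vectors $u_1,\dots,u_n$ with $|u_j\cdot e_1|\le1/4$. Let $\tau_j$ be the normalized component of $e_1$ orthogonal to $u_j$.

*The windows.* Let $Q=\mathrm{conv}\big((1+\delta^2)\mathbb B\cup\{\pm3e_1\}\big)$. For $\sigma\in\{\pm1\}^n$, put
$$K_\sigma=\{x\in Q:(u_j-\sigma_j\theta\delta\tau_j)\cdot x\le1\text{ for all }j\}.$$
We need three facts.

(i) *For $\xi=\pm1$, the point $3\xi e_1$ lies in $K_\sigma$, and its normal cone contains every $q$ with $\xi\,q\cdot e_1\ge|q|/2$.* The constraints hold because $3/4+3\theta\delta<1$. For such $q$ we have $q\cdot3\xi e_1\ge(1+\delta^2)|q|$.

(ii) *If $x\in Q$ and $u_j\cdot x\ge1$, then $|x-u_j|\le2\delta$.* Write $x=(1-\lambda)y+\lambda v$ with $|y|\le1+\delta^2$ and $v\in[-3e_1,3e_1]$. Since $u_j\cdot v\le3/4$, we get $\lambda\le4\delta^2$ and $u_j\cdot y\ge1$. Thus $|y-u_j|^2\le3\delta^2$, and $|x-u_j|\le\sqrt3\delta+16\delta^2\le2\delta$.

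(iii) *For $0\le s\le\delta/4$, the point $x=u_j+s(\sigma_j\tau_j+\theta\delta u_j)$ lies in $K_\sigma$.* It has norm at most $1+\delta^2$ and meets constraint $j$ with equality. For $i\ne j$, let $D=|u_i-u_j|\ge\delta$. Then $|u_i\cdot\tau_j|\le D$ and $|\tau_i\cdot x|\le2D$. So the left side of constraint $i$ is at most
$$1-D^2/2+(\delta/4)(D+\theta\delta)+2\theta\delta D<1 .$$

*The prices.* Start at $3e_1$ and let $\pi=\kappa/(1+\kappa)$. For $j=1,\dots,n$, run the following two phases, beginning at the current vertex $v\in\{\pm3e_1\}$.

- **Waiting.** With probability $1-\pi$, move by $\kappa(v-u_j)$ and repeat. Otherwise move by $u_j-v$ and start pushing.
- **Pushing.** With probability $1-\pi$, move by $\kappa u_j$ and repeat. Otherwise draw a fair sign $\xi_j$ and exit with the move $\xi_j(3+6\delta)e_1-u_j$. The next vertex is $3\xi_je_1$.

After the last exit, the price stays constant. Every move has conditional mean zero. We define the process for all time, use its first $T$ rounds, and evaluate the window with $\sigma_j=\xi_j$ for every $j$.

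*The offsets.* By (i), the offset stays at $v$ while waiting, and it then lands on $u_j$. Let $x^{(m)}$ be the offset after $m$ pushes. Projecting onto constraint $j$ and using (iii), we find that $x^{(m)}=u_j+m\omega$ for $m\le m_0:=1/(4\theta\kappa)$, where
$$\omega=\frac{\kappa\theta\delta}{1+\theta^2\delta^2}(\xi_j\tau_j+\theta\delta u_j),\qquad \xi_j\,\omega\cdot e_1\ge|\omega|/2 .$$

For every $m$, nonexpansiveness of projection gives $|x^{(m)}-u_j|\le m|\omega|$. Monotonicity of projection gives $u_j\cdot x^{(m)}\ge1$, so $|x^{(m)}-u_j|\le2\delta$ by (ii). By (i), the exit move therefore takes the offset to $3\xi_je_1$, with $|k_t|\le8\delta$. In all other rounds $|k_t|\le4\kappa$.

*The gain.* The number $M$ of pushes in a phase satisfies $\mathbb EM=1/\kappa$ and $\mathbb EM^2\le3/\kappa^2$. The bounds above hold for every choice of the other signs, so
$$\mathbb E\big[\xi_j(x^{(M)}-u_j)\cdot e_1\big]\ge|\omega|\Big(\frac{\mathbb EM}2-\frac{3\,\mathbb EM^2}{2m_0}\Big)\ge\frac{|\omega|}{4\kappa}\ge\frac{\theta\delta}8 .$$

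Let $\bar x$ be the offset that equals $v$ while waiting and $u_j$ while pushing, and that rests at the final vertex afterwards. It depends only on past moves, so $\mathbb E\,G(\bar x)=0$. In $G(x^{K_\sigma}-\bar x)$, waiting rounds contribute zero and pushes contribute nonnegative amounts. Exit $j$ contributes
$$Y_j=(x^{(M)}-u_j)\cdot\big(\xi_j(3+6\delta)e_1-u_j\big).$$
We have $|Y_j|\le10\delta$. Since $u_j\cdot x^{(M)}\le1+\delta^2$, we also have $\mathbb EY_j\ge3\theta\delta/8-\delta^2\ge\theta\delta/4$.

The expected total duration is $2n/\pi\le4n/\kappa$. By Markov's inequality, the process runs past round $T$ with probability at most $\theta/80$. Truncation at $T$ therefore loses at most $n\theta\delta/8$ in expectation, and
$$\mathbb E\Big[G(x^{K_\sigma})-\tfrac12\sum_t|k_t|^2\Big]\ge\frac{n\theta\delta}8-8\kappa^2T-32n\delta^2 .$$
For small $c_1$ and large $T$, the right side is at least $c\delta^2T=cT^{1-2/d}$. $\square$
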